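# Recall under repetition: Error–memory tradeoffs for linear attention, forget gates and gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent layers and trained caches both replace a long context with a state of fixed size. To explain why gradient descent uses such a state better than linear attention, Eyuboglu et al. study associative recall with repeated key–value pairs. Their separation assumes that linear attention has no kernel, and one extra feature removes it. We determine the separation that remains when feature maps are arbitrary.

We consider one layer with $D$ real state coordinates, $m$ random keys and two possible values, where $m\le D\le cm^2$. Linear attention with any kernel and a linear readout has error $\Omega(m/D)$, even on a Zipf stream or a stream of length at most $3m$. Gradient descent has error $O(e^{-cD/m})$ under every repetition pattern. With bounded weights and a required margin, $G$ forget gates in $[0,1]$ still leave error $\Omega(m/D)\,2^{-O(G/m)}$ on some pattern. Finally, gradient descent is optimal up to the constant in the exponent: after one pass, every linear recurrence whose transitions depend only on the key misses the stored value by at least $1/2$ with probability $e^{-O(D/m)}$.

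## 1 Introduction

Long documents mention a few facts many times and many facts once. A memory of fixed size has to keep the rare facts while the common ones continue to arrive.

Cartridges [1] compress a document into a small cache by gradient descent. Their authors model this process with *repetitive multi-query associative recall* (MQAR), in which a stream repeats $m$ key–value pairs in any order. They prove that gradient descent on a linear memory succeeds when key correlations are $O(m^{-3})$. Linear attention, by contrast, can fail with two keys if one is repeated often enough [1, Theorems 3 and 4].

This leaves two questions. Would a better kernel, decoder or forget gate rescue linear attention? And would a better update rule beat gradient descent? We answer both for one layer with random keys and two values. Our lower bounds allow arbitrary learned features and exact real arithmetic.

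**First**, kernels do not rescue linear attention. Without repetition, random features give error exponentially small in $D/m$. On a stream only three times longer, every feature map has error $\Omega(m/D)$, and one hash table is optimal (Section 4.1). Decoding $H$ linear measurements with a network of bounded complexity improves the rate only to $(m/D)^H$, for fixed $H$ (Section 4.2).

**Second**, forgetting helps only when there are more gates than keys. With bounded weights and a required margin, a memory with at most $m$ gates still has error $\Omega(m/D)$ on some pattern. One gate per coordinate makes the error exponentially small (Section 4.3). This separates head-wise gating, as in Mamba-2 [4], from channel-wise gating, as in GLA [5].

**Third**, gradient descent has error $O(e^{-cD/m})$ under every repetition pattern. If the output must approximate the stored value, no linear recurrence with key-dependent transitions improves the order of this exponent (Section 4.4). Rereading the data does improve it (Section 4.5).

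| Memory class | Error criterion | Best error on the worst pattern | State for at most one expected mistake |
|---|---|---|---|
| Linear attention, any kernel | sign or margin | $\Theta(m/D)$ | $\Theta(m^2)$ |
| Linear attention, $H$ probes | wrong answer | $\Theta_H((m/D)^H)$ | $\Theta_H(m^{1+1/H})$ |
| At most $m$ gates, bounded weights | margin | $\Theta(m/D)$ | $\Theta(m^2)$ |
| $D$ gates, bounded weights | margin or value | $e^{-\Theta(D/m)}$ | $\Theta(m\log m)$ |
| Any key-driven recurrence | value | $e^{-\Theta(D/m)}$ | $\Theta(m\log m)$ |

**Table 1: Comparing update rules.** Error rates are for $Cm\le D\le cm^2$ and fixed $H$. Gradient descent attains the last row. The terms are defined in Sections 2 and 4.2.

## 2 Preliminaries

We review earlier work (Section 2.1), state the problem (Section 2.2) and define the memories (Section 2.3).

### 2.1 Related work

**Recall in recurrent layers.** MQAR was introduced in [2]. The update rules we compare are linear attention [3], its gated variants [4, 5], and the delta rule [6], which is the gradient descent rule of [1]. Communication arguments show that recall needs $\Omega(m)$ bits [7]. They apply to all update rules alike, so they cannot separate them.

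**Capacity of linear memories.** Recent work studies capacity for a fixed, optimized key set [8], for particular kernels [9], and for an optimally fitted matrix on Gaussian data [10]. Cabannes, Dohmatob and Bietti [11] analyze Zipf data with random embeddings and show that weighting memories by frequency can hurt. Our bounds cover every embedding.

The closest lower bound is due to Garg, Kleinberg and Peng [12]. They show that linearly decoding *every* $m$-sparse input from a large universe needs nearly quadratic dimension. Such a bound gives no error rate on random keys, where $O(m\log m)$ features suffice without repetition. We show that repetition makes random keys quadratically expensive too, and identify update rules that avoid this cost.

**Sketches and filters.** Our hashing constructions are standard variants of counting Bloom filters and Count-Min sketches [13, 14]. Minton and Price [15] prove tail lower bounds for point queries to additive sketches. Theorem 4 is a bound of that kind for recurrences with input-dependent transitions. Lemma 1 adapts leverage-score arguments from [16, 17]. Theorem 3 uses the counting argument for membership filters [18].

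### 2.2 Problem setup

A *pattern* is a finite sequence of indices from $[m]$ in which every index occurs. Write $r_i$ for the number of occurrences of $i$. Draw keys $k_1,\dots,k_m$ uniformly from $[0,1]$ and values $v_1,\dots,v_m$ uniformly from $\{\pm1\}$, all independently. The stream replaces each index $i$ with the pair $(k_i,v_i)$. No value is ever overwritten.

After the stream, the memory is queried with $k_i$ for a uniform $i\in[m]$ and returns a score $y$. We use three criteria, in increasing order of strictness:

- The **sign error** is $\Pr[v_iy\le0]$.
- The **margin error** is $\Pr[v_iy\le1/2]$.
- The **value error** is $\Pr[|y-v_i|\ge1/2]$.

Keys are only names, and a memory may apply any measurable map to them. Lower bounds transfer to a vocabulary of $n$ keys, up to an additive $m^2/n$, through the map $k\mapsto\lceil nk\rceil$.

Throughout, $m$ is a multiple of 24, which avoids rounding. We assume $D\ge m$, since a smaller state can be padded. The letters $c,C$ denote positive absolute constants.

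### 2.3 Model definitions

A *linear memory* has three parts.

1. **State:** a column vector $s\in\mathbb R^D$, initially zero.
2. **Update rule:** $s\leftarrow A(k,v)s+b(k,v)$.
3. **Query rule:** $y=\psi(q)s+\theta(q)$, where $\psi(q)$ is a row vector.

The maps $A,b,\psi,\theta$ are arbitrary. We write $\delta(k)=\frac12(b(k,1)-b(k,-1))$.

**Linear attention** is the *additive* case $A=I$. Dividing by a positive normalizer does not affect its sign error.

A memory has **$G$ gates** if $A$ is diagonal and its coordinates fall into $G$ fixed groups, with group $f$ sharing one entry $g_f(k,v)\in[0,1]$.

A memory is **key-driven** if $A$ depends only on $k$. Given the keys, its score is affine in the values. The main example is **gradient descent** with unit features $\phi$:
$$s\leftarrow s+\phi(k)\big(v-\phi(k)^\top s\big),\qquad y=\phi(q)^\top s .$$

Standard layers store a matrix with one row per feature. A linear comparison of two value vectors reads only one combination of its columns. For these layers, $D$ is therefore the number of features, summed over heads whose outputs are combined linearly.

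## 3 Imitation: A lower bound tool for arbitrary features

**Motivating observations.** The counterexample of [1] uses distinct one-hot values and unit keys with correlations at most $\epsilon<1$. Write with the feature $(k,1)$ and query with $(q,-\epsilon)$. On query $k_i$, output coordinate $j$ becomes $r_j(\langle k_i,k_j\rangle-\epsilon)$, which is positive exactly when $j=i$. One extra feature thus solves that problem under any repetition. The trick fails when keys share values, because interference of either sign can then hurt.

Repetition is also essential. Take $\psi(k)^\top=\phi(k)$ and $b(k,v)=v\phi(k)$, with $\phi(k)$ uniform on $\{\pm D^{-1/2}\}^D$. If every $r_i=1$, then $D(y-v_i)$ is a sum of $(m-1)D$ independent signs. The value error is at most $2e^{-D/(8m)}$.

Our lower bounds rest on one fact. Any readout that detects a typical key also responds to random other keys.

**Lemma 1.** *Let $u$ map a probability space $(\mathcal X,\mu)$ to $\mathbb R^D$. Say that $x_1,\dots,x_n$ imitate $x$ if $u(x)=\sum_j\lambda_ju(x_j)$ for some $\|\lambda\|_2\le1$.*

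*(a) For independent $x,x_1,\dots,x_n\sim\mu$, imitation fails with probability at most $2D/(n+1)$.*

*(b) There is a set of "typical" points, of measure at least $1/2$, with the following property. For every typical $x$, every row vector $\psi$ and every $0<\tau\le|\psi u(x)|$,*
$$\mathbb E_{x'\sim\mu}\min\{(\psi u(x'))^2,\tau^2\}\ge\frac{\tau^2}{16D}.$$

*Proof.* (a) Form the matrix with columns $u(x),u(x_1),\dots,u(x_n)$, indexed from 0. Let $\Pi$ be the orthogonal projection onto its row space. The vector $z=(I-\Pi)e_0$ lies in its kernel, and $z_0=\|z\|^2=1-\Pi_{00}$.

If $\Pi_{00}\le1/2$, the coefficients $\lambda_j=-z_j/z_0$ represent $u(x)$ and satisfy $\|\lambda\|^2=(1-z_0)/z_0\le1$. Since $\operatorname{tr}\Pi\le D$, exchangeability gives $\mathbb E\,\Pi_{00}\le D/(n+1)$. Apply Markov's inequality.

(b) Take $n=8D$, and call $x$ typical if a random sample imitates it with probability at least $1/2$. By (a) and Markov's inequality, typical points have measure at least $1/2$.

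When imitation occurs, Cauchy–Schwarz gives $\sum_j(\psi u(x_j))^2\ge\tau^2$. This remains true after capping each term at $\tau^2$. Take expectations and divide by $n$. ∎

## 4 Results

We treat linear attention first, then nonlinear decoders and gates, and finally gradient descent.

### 4.1 Linear attention with any kernel

Call a pattern *skewed* if $r_1\ge m$, $r_j\ge\lfloor\sqrt{m/j}\rfloor$ for all $j$, and $r_j=1$ for $j>m/2$. The order is arbitrary.

> **Example: Zipf's law.** The counts $r_j=\lfloor m/j\rfloor$ are skewed. The smallest skewed counts sum to at most $3m$.

**Theorem 1.** *If $m\le D\le m^2/32$, every additive memory has sign error at least $2^{-13}m/D$ on every skewed pattern. Some additive memory has margin error at most $m/D$ on every pattern.*

*Proof.* Fix a query index $i>m/2$ and a key $k_i$ that is typical for $u=\delta$. Given all keys,
$$y=y_0+\sum_ja_jv_j,\qquad a_j=r_j\,\psi(k_i)\delta(k_j).$$

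Suppose $|a_j|\ge a_i$ for some $j\ne i$. Write $v_iy=a_i+a_jv_iv_j+v_iz$, where $z$ involves neither $v_i$ nor $v_j$. The signs $v_i$ and $v_iv_j$ are independent. With probability at least $1/4$, the second term is $-|a_j|$ and the third is nonpositive, which gives a sign error.

Such a $j$ always exists if $a_i\le0$. Otherwise put $X_j=\min\{1,|\psi(k_i)\delta(k_j)|/a_i\}$ for $j\ne i$. These variables are independent and identically distributed, and $\mathbb EX_j^2\ge1/(16D)$ by Lemma 1. It suffices that $r_jX_j\ge1$ for some $j\le m/2$.

For $1/m\le x\le1$, the inequality $r_jx\ge1$ holds for $j=1$ and for every $j\le mx^2/4$. That is at least $mx^2/8$ indices. Hence
$$\sum_{j\le m/2}\Pr[r_jX_j\ge1]\ge\frac m8\Big(\frac1{16D}-\frac1{m^2}\Big)\ge\frac m{256D}.$$
By independence, one of these events occurs with probability at least $1-e^{-m/(256D)}\ge m/(512D)$. Multiply by $1/4$ for the values, $1/2$ for the query index and $1/2$ for typicality.

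For the upper bound, let $h(k)$ be uniform on $[D]$. Set $b(k,v)=ve_{h(k)}$, $\psi(q)=e_{h(q)}^\top$ and $\theta=0$. Then $v_iy=r_i\ge1$ unless another key shares the cell of $k_i$. ∎

### 4.2 Nonlinear decoders

An additive memory with *$H$ probes* computes $\Psi(q)s\in\mathbb R^H$ and answers $f_q(\Psi(q)s)\in\{\pm1\}$. The decoder has *complexity* $B\ge1$ if, for every $q$, each line in $\mathbb R^H$ splits into at most $B+1$ intervals on which $f_q$ is constant.

A network of fixed size built from arithmetic operations, ReLUs and thresholds has finite complexity. This model includes normalized multi-head linear attention followed by such a network. When value vectors depend only on $v$, each head needs two state coordinates per feature and two probes, which measure its total weight on each value.

**Theorem 2.** *Let $H\le m/4$. Every additive memory with $H$ probes and decoder complexity $B$ has error at least*
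$$\frac3{32}\Big(\frac m{64D}\Big)^H$$
*on some pattern of length $O(mB(\sqrt D+H))$. Some such memory with $B=2$ has error at most $(2Hm/D)^H$ on every pattern.*

*Proof.* Let $R=\lceil2B(8\sqrt D+H)\rceil$. Give the first $m/2$ pairs independent uniform counts in $[R]$, and let the others occur once. Consider a query $k$ of the second kind.

*Finding a mask.* Extend the first $m/2$ pairs to independent pairs $x_1,\dots,x_n$, with $n=16D$. By Lemma 1(a) for $u=b$, they imitate both $(k,1)$ and $(k,-1)$ with probability at least $3/4$. In that case
$$2\Psi(k)\delta(k)=\sum_j\lambda_j\Psi(k)b(x_j),\qquad\|\lambda\|_1\le2\sqrt n=8\sqrt D. \tag{1}$$

This system has $H$ equations, so it has a solution of minimum $\ell_1$ norm with at most $H$ nonzero entries. Call an $H$-element set that supports a solution of (1) a *mask*. By exchangeability, some mask lies inside $[m/2]$ with probability at least
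$$\frac34\binom{m/2}{H}\Big/\binom nH\ge\frac34\Big(\frac m{64D}\Big)^H.$$
This event is independent of the counts and of the value of $k$.

*Using the mask.* Fix everything except that value and the vector $r$ of counts on the mask. Let $F(r)$ be the answer when the value is $-1$, extended to real $r$ by the same formula. By (1), the answer when the value is $1$ is $F(r+\lambda)$.

Shift one coordinate at a time. Each axis-parallel line has at most $B$ breakpoints, so
$$\Pr[F(r)\ne F(r+\lambda)]\le\sum_j\frac{B(|\lambda_j|+1)}R\le\frac12,$$
where the sum is over the mask. When the two answers agree, one is wrong. The query index, the agreement and the value each cost a factor $1/2$. Averaging over the counts gives a fixed pattern with the claimed error.

*Upper bound.* Use $H$ independently hashed tables of size $\lfloor D/H\rfloor$. A pair with value $1$ increments its cell in each table, and other pairs do nothing. Answer $1$ exactly when all $H$ queried cells are positive. This region is convex, so $B=2$. An error requires a collision in every table. ∎

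### 4.3 Forget gates

A gate can stop repetitions from accumulating, but using it also erases other keys. We show that with few gates, many keys can use only gates that later keys will close anyway. For these keys the memory is effectively additive.

**Theorem 3.** *Suppose a memory has $G$ gates and $\|\psi(q)\|\,\|b(k,v)\|\le M$ for all $q,k,v$, where $M\ge1$. On some pattern of length $\operatorname{poly}(m,D,M)$, its margin error is at least*
$$c\,\frac mD\,2^{-96G/m}.$$
*Some memory with $D$ gates and $M=1$ has value error at most $2e^{-cD/m}$ on every pattern.*

*Proof.* Set
$$R=\lceil36mM\sqrt D\rceil,\qquad\eta=\frac1{8mRM},\qquad\gamma=\frac\eta R,\qquad R'=\lceil\gamma^{-1}\ln(1/\eta)\rceil.$$
We use a random pattern with three phases of $m/3$ keys each. The occurrences of each key form one consecutive block.

1. *Light* keys occur once.
2. *Test* keys occur once or $R$ times, according to independent fair coins.
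3. *Erasing* keys occur $R'$ times.

The length is at most $mR'$. It suffices to bound the error averaged over the coins.

*Step 1: Many keys are covered.* For a pair $x$, let $U(x)=\{f:g_f(x)<1-\gamma\}$. Let $W$ be the union of these sets over the erasing pairs. Call $k$ *covered* if $U(k,1)\cup U(k,-1)\subseteq W$, and let $\kappa$ be the measure of the covered keys. With $\ell=m/24$ and $p=2^{-2-(G+1)/\ell}$, we claim
$$\mathbb E\kappa\ge p^2/2. \tag{2}$$

For any distribution $\nu$ on pairs and any $S\subseteq[G]$, write $\nu[S]=\nu\{x:U(x)\subseteq S\}$. The union $W'$ of the sets of $\ell$ samples equals $S$ with probability at most $\nu[S]^\ell$. There are $2^G$ choices of $S$, so $\nu[W']>2^{-(G+1)/\ell}$ with probability at least $1/2$. A fresh sample therefore has $U(x)\subseteq W'$ with probability at least $2p$.

Let $Q$ consist of the pairs $x$ for which the union over $4\ell$ uniform pairs contains $U(x)$ with probability less than $p$. Suppose $Q$ has measure above $1/4$. Then at least $\ell$ of those $4\ell$ pairs lie in $Q$ with probability at least $1/2$. Taking $\nu$ uniform on $Q$ shows that the containment probability averages at least $p$ over $Q$, a contradiction.

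Thus at least half of all keys have both of their pairs outside $Q$. Use one half of the $8\ell$ erasing pairs for each value. The halves are independent, which proves (2).

*Step 2: Covered keys act additively.* Let $\Lambda_t$ be the product of all transitions after test block $t$. For covered $k$ and $0\le j\le R$,
$$\|\Lambda_t(A(k,v)^j-I)\|\le\eta.$$
Indeed, on gates in $W$ the entries of $\Lambda_t$ are at most $e^{-\gamma R'}\le\eta$. On other gates, $1-g_f^{\,j}\le R\gamma=\eta$.

A block of $r$ copies maps $s$ to $A^rs+\sum_{j<r}A^jb$. Replacing this by $s+rb$ changes any final score by at most $\eta mRM=1/8$, since at most $mR$ pairs have been read. So if block $t$ has a covered key $k$ and value $v$, then for every query $q$ and all earlier values,
$$\big|\,y|_{v=1}-y|_{v=-1}-2r\,\psi(q)\Lambda_t\delta(k)\,\big|\le1/4. \tag{3}$$

Condition on the erasing phase, and suppose $\kappa>0$. Apply Lemma 1(b) to $\delta$ and the uniform distribution on covered keys. Call a typical key *weak at $t$* if $\psi(k)\Lambda_t\delta(k)\le1/4$, and *strong at $t$* otherwise. Their Lebesgue measures $\alpha_t,\beta_t$ satisfy $\alpha_t+\beta_t\ge\kappa/2$. Set both to zero if $\kappa=0$.

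*Step 3: Weak keys fail.* Suppose test key $t$ is weak and occurs once. By (3), $y|_{v=1}-y|_{v=-1}\le3/4$ on its own query, so one value gives a margin error. The error at this index is at least $\mathbb E\alpha_t/4$.

*Step 4: Strong keys are swamped.* Fix a light index, with key $k$. Say that block $t$ *swamps* $k$ if it has $R$ copies of a covered key $k'$ and
$$|\psi(k)\Lambda_t\delta(k')|\ge\frac1{24\sqrt D}.$$
If $k$ is strong at $t$, Lemma 1(b) with $\tau=1/4$ shows that a uniform covered $k'$ satisfies this inequality with probability at least $1/(32D)$. Given $k$ and the later blocks, swamping therefore has probability at least
$$q_t=\frac\kappa{64D}\,\mathbf 1[k\text{ is strong at }t].$$

Reveal the test blocks from last to first. Using extra independent coins, mark some swamping blocks so that block $t$ is marked with conditional probability exactly $q_t$. After any mark, the probability of another is at most $m/(64D)\le1/2$. Summing over the last mark revealed, some block is marked with probability at least
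$$\frac12\sum_t\mathbb Eq_t=\sum_t\frac{\mathbb E[\kappa\beta_t]}{128D}.$$

Now condition on the *first* mark revealed being at $t$. This event involves neither the value of block $t$ nor the value of $k$. Fix all other variables and consider the four choices of these two values.

Flipping the value of $k$ changes the score by at most $mM$, because the whole light phase contributes at most $mM/3$ in absolute value. If all four answers had the right sign, all four scores would lie in $[-mM,mM]$. But by (3), flipping block $t$ changes the score by at least $3mM-1/4>2mM$. So one of the four choices gives an error.

*Step 5: Summing.* Averaging over the test and light indices, the margin error is at least
$$\sum_t\Big(\frac{\mathbb E\alpha_t}{4m}+\frac{\mathbb E[\kappa\beta_t]}{1536D}\Big)\ge\frac m3\cdot\frac{\mathbb E\kappa^2}{3072D}.$$
By (2), $\mathbb E\kappa^2\ge p^4/4\ge2^{-14}\,2^{-96G/m}$.

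*Upper bound.* Use $L=\lfloor D/(8m)\rfloor$ independently hashed tables of size $8m$. Each pair overwrites its cell in every table with its value. A query averages its $L$ cells. Each of these cells is shared with another key with probability at most $1/8$, and a value error needs $L/4$ shared cells. Hoeffding's inequality bounds the error by $e^{-L/32}$. The claim is trivial when $L=0$. ∎

In particular, margin error $1/m$ on all patterns with a state of size $m^{2-a}$ needs $\Omega(m\log m)$ gates, for any fixed $a>0$ and bounded weights.

### 4.4 The limit for key-driven recurrences

We now allow arbitrary matrices $A(k)$, with no bound on their rank or norm.

**Theorem 4.** *If $m\le D\le2^{-18}m^2$, every key-driven memory has value error at least $2^{-7}\exp(-2^{18}D/m)$ on the pattern $(1,2,\dots,m)$.*

The idea is that a readout able to detect its key at a given position must also pick up noise from that position. We use the contraction principle [19, Theorem 4.4]: for independent uniform signs $v_t$ and real numbers $|x_t'|\le|x_t|$,
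$$\Pr\Big[\Big|\sum x_t'v_t\Big|>a\Big]\le2\Pr\Big[\Big|\sum x_tv_t\Big|>a\Big].$$

*Proof.* Number the positions from the end of the stream. Let $\varepsilon_t$ be the value error at position $t$, and let $\varepsilon$ be their average. Draw independent pairs $(k,v),(k_1,v_1),\dots,(k_m,v_m)$ and define
$$\psi_1=\psi(k),\qquad\psi_{t+1}=\psi_tA(k_t),\qquad x_t=\psi_t\delta(k_t),\qquad\sigma_t=\psi_t\delta(k).$$
Put $(k,v)$ at position $t$, put $(k_j,v_j)$ at each other position $j$, and query $k$. The coefficient of $v$ in the score is $\sigma_t$. For $j<t$, the coefficient of $v_j$ is $x_j$.

*Step 1: What small error implies.* Call $t\le m/2$ *active* if $\sigma_t>1/2$, and let $K$ count the active positions. At an inactive position, one choice of $v$ gives an error. The expected number of inactive positions is therefore at most $2m\varepsilon$, and
$$\Pr[K<m/4]\le8\varepsilon. \tag{4}$$

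Choose $t^*>m/2$ with $\varepsilon_{t^*}\le2\varepsilon$, and put $S=\sum_{t\le m/2}x_tv_t$. With $k$ at position $t^*$ we have $y-v=S+z$, where $z$ does not involve $v_1,\dots,v_{m/2}$. Flipping these values changes $S$ to $-S$, and $\max|z\pm S|\ge|S|$. Hence
$$\Pr[|S|\ge1/2]\le4\varepsilon. \tag{5}$$

*Step 2: Normalizing the noise.* Put $\tau=1/32$ and $w=\tau^2/(16D)=2^{-14}/D$. Suppose $k$ is typical for $\delta$ and $t$ is active. By Lemma 1(b), there is $\beta_t\in[0,1]$, determined by $k,k_1,\dots,k_{t-1}$, such that $x_t'=\beta_t\min\{|x_t|,\tau\}$ has conditional second moment exactly $w$. Set $x_t'=0$ in all other cases, and let $u_t=x_t'v_t$.

Let $\mathcal E$ be the event that $K<m/4$ or $\sum_{t\le m/2}u_t>1/2$. The numbers $x'_t$ depend only on the keys. So (4), (5) and the contraction principle give
$$\Pr[\mathcal E]\le16\varepsilon. \tag{6}$$

*Step 3: Changing measure.* Fix a typical $k$. Write $\mathbb E_t$ for expectation given the first $t-1$ pairs, and $u^+=\max\{u,0\}$. Define a law $\mathbb Q$ by giving pair $t\le m/2$ the conditional density
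$$\rho_t=1+\lambda(u_t^+-\mathbb E_tu_t^+),\qquad\lambda=\frac8{mw}.$$
It is nonnegative, because $\lambda\mathbb E_tu_t^+\le\lambda\sqrt w/2=2^9\sqrt D/m\le1$.

At inactive positions $u_t=0$ and $\rho_t=1$. At active positions $u_t$ is conditionally symmetric and bounded by $\tau$, so
$$\mathbb E_t[\rho_tu_t]=\frac{\lambda w}2=\frac4m,\qquad\mathbb E_t[\rho_tu_t^2]\le w+\frac{4\tau}m,\qquad\mathbb E_t[\rho_t^2]\le1+\frac{\lambda^2w}2.$$

Under $\mathbb Q$, the variable $\sum u_t-4K/m$ is a sum of martingale differences. Its variance is at most $mw/2+2\tau\le1/8$. By Chebyshev's inequality it exceeds $-1/2$ with probability at least $1/2$, and then $\mathcal E$ holds. Cauchy–Schwarz now gives
$$\frac14\le\mathbb Q(\mathcal E)^2\le\Pr[\mathcal E\mid k]\;\mathbb E\Big[\prod_t\rho_t^2\,\Big|\,k\Big]\le\Pr[\mathcal E\mid k]\,e^{16/(mw)}.$$
At least half of the keys are typical, and $16/(mw)=2^{18}D/m$. Combine this with (6). ∎

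**The value criterion is needed.** Store a polynomial $P$ of degree below $2m$. Update it by $P(x)\leftarrow L(x-k)^2P(x)+v$, discarding higher powers, and return $P(q)$. On the pattern $(1,\dots,m)$ nothing is discarded, and terms from keys before the query vanish. If all $L(k_i-k_j)^2\ge3$ for $i\ne j$, the query's coefficient is at least 1 and more than twice the sum of the later ones. The margin error thus tends to zero as $L\to\infty$, with $D=2m$ and unbounded scores.

### 4.5 Gradient descent and repeated passes

Gradient descent attains the rate of Theorem 4 under every pattern. It also benefits from rereading the data, which is possible when a memory is trained offline.

**Theorem 5.** *Let $\phi(k)$ be uniform on $\{\pm D^{-1/2}\}^D$, with $m\le D\le m^2$. The value error of gradient descent is at most*

*(a) $4e^{-cD/m}$ on every pattern;*

*(b) $2\exp(-(cD/m)^T)+4me^{-\sqrt m}$ on the pattern $(1,\dots,m)$ repeated $T$ times.*

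*Proof.* We use a standard bound [20, Theorem 4.6.1]. For $n,t^2\le D$, the Gram matrix of $n$ independent features is within $C(\sqrt n+t)/\sqrt D$ of $I$ in operator norm, except with probability $2e^{-t^2}$. We may assume $D/m$ exceeds a large constant, since otherwise both claims are trivial for small $c$.

Let $\Phi$ have columns $\phi(k_i)$, and write $\Phi^\top\Phi=I+\Delta$. The state is $s=\Phi z$, and reading pair $i$ changes only $z_i$. Put $z^*=(I+\Delta)^{-1}v$. For now, allow any $v\in\mathbb R^m$.

(a) Except with probability $2e^{-m}\le2e^{-D/m}$, we have $\|\Delta\|\le\eta=C\sqrt{m/D}\le1/2$. Each update applies an orthogonal projection to $\Phi(z-z^*)$. Hence at all times
$$\|z-z^*\|\le\sqrt2\,\|\Phi z^*\|\le2\|v\|.$$

Let $z'$ be the coefficient vector just after the last occurrence of $i$, and let $z$ be the final one. Then $((I+\Delta)z')_i=v_i$ and $z_i=z_i'$. Therefore
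$$|y-v_i|=|(\Delta(z-z'))_i|\le4\eta\|v\|.$$
So $y-v_i$ is a linear functional of $v$ with norm at most $4\eta$. For uniform signs, Hoeffding's inequality bounds the value error by $2\exp(-1/(128\eta^2))$.

(b) Let $L$ be the strictly lower triangular part of $\Delta$. As in the usual Gauss–Seidel analysis (see [21]), one pass multiplies $z-z^*$ by $-(I+L)^{-1}L^\top$.

Bisect $[m]$ recursively, and apply the Gram bound with $t=m^{1/4}$ to each of the fewer than $2m$ intervals. All these bounds hold except with probability $4me^{-\sqrt m}$. The matrix $L$ is a sum of one block-diagonal matrix per level, and each block is a submatrix of $\Delta$ on one interval. Thus
$$\|L\|\le\sum_{j=0}^{\lceil\log_2m\rceil}C\,\frac{\sqrt{2m/2^j}+m^{1/4}}{\sqrt D}\le\eta=C'\sqrt{m/D}\le\frac14.$$
Each pass shrinks $z-z^*$ by a factor $2\eta$. After $T$ passes, the functional $y-v_i$ has norm at most $3(2\eta)^T$. Apply Hoeffding's inequality again. ∎

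Setting the error to $1/m$ in Theorems 1–5 gives the last column of Table 1. For value error $1/m$, every key-driven memory needs $\Omega(m\log m)$ coordinates after one pass. Gradient descent needs only $O(m)$ after $O(\log\log m)$ passes.

## 5 Discussion and conclusion

The separation proposed in [1] survives arbitrary kernels once keys may share values. To make at most one expected mistake, linear attention with a linear readout needs $\Theta(m^2)$ coordinates, while gradient descent needs $O(m\log m)$. Neither side can be moved within the classes studied. Hashing attains the first bound, and no key-driven recurrence beats the second under the value criterion. The results also locate the advantage in selective forgetting: channel-wise gates achieve it, while up to $m$ head-wise gates with bounded weights do not.

The analysis has limits. It concerns one linear layer with two values and uniformly chosen queries, and does not directly describe a multi-layer softmax cartridge. The constants are too large to predict behavior at practical sizes. The hard patterns in Theorems 2 and 3 have polynomial length, and we do not know the exact tradeoff for intermediate numbers of gates.

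We also have not extended Theorem 4 to general transitions that depend on the value, or proved a lower bound matching Theorem 5(b) for $T>1$. The latter would determine how much memory each additional pass over a corpus can save.

## References

1. S. Eyuboglu et al. Cartridges: Lightweight and general-purpose long context representations via self-study. arXiv:2506.06266, 2025.
2. S. Arora et al. Zoology: Measuring and improving recall in efficient language models. ICLR, 2024.
3. A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML, 2020.
4. T. Dao, A. Gu. Transformers are SSMs. ICML, 2024.
5. S. Yang, B. Wang, Y. Shen, R. Panda, Y. Kim. Gated linear attention transformers with hardware-efficient training. ICML, 2024.
6. I. Schlag, K. Irie, J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.
7. S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. ICML, 2024.
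8. H. Guo, S. Hardikar, S. Dennis, R. Patil, K. Shabahang. Linear attention has superlinear capacity. arXiv:2612.03155, 2026.
9. A. Ghriss, S. Chakraborty. Kernelized linear attention: Breaking the capacity wall with symmetric cones. arXiv:2607.17419, 2026.
10. N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory. arXiv:2605.05189, 2026.
11. V. Cabannes, E. Dohmatob, A. Bietti. Scaling laws for associative memories. ICLR, 2024.
12. N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
13. L. Fan, P. Cao, J. Almeida, A. Broder. Summary cache. IEEE/ACM Transactions on Networking, 2000.
14. G. Cormode, S. Muthukrishnan. An improved data stream summary: The Count-Min sketch and its applications. Journal of Algorithms, 2005.
15. G. Minton, E. Price. Improved concentration bounds for Count-Sketch. SODA, 2014.
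16. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
17. C. Musco, C. Musco, D. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.
18. L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. STOC, 1978.
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
20. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
21. P. Oswald, W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra and its Applications, 2015.
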